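# Best Arm Identification with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study best arm identification with a fixed budget when each reward is the value of the arm plus a noise. The noise distribution is the same for all $K$ arms, and is otherwise arbitrary and unknown: it need not have a mean or a density. We show that Successive Rejects, with a new rule for choosing the rejected arm, adapts to every such distribution. Apart from very easy problems, its error exponent is within a universal multiple of $\log K$ of the best guarantee available to a forecaster who is told the noise and lower bounds on the gaps. The resulting measure of hardness replaces the squared gap of the $k$-th best arm by a divergence of Rényi type and of order $1/k$. For noises with finite Fisher information and small gaps, the algorithm is minimax optimal up to a universal constant. With a tuning that depends only on $K$ and the budget, this constant tends to one as $K$ grows.

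## 1 Introduction

In best arm identification with a fixed budget, a forecaster spends $n$ pulls on $K$ arms and then names the one it believes to be best. Audibert, Bubeck and Munos (2010) showed that, for bounded rewards, their Successive Rejects algorithm (SR) errs with probability at most of order $\exp(-n/(H_2\log(2K)))$. Here $H_2=\max_k k/\Delta_k^2$, and $\Delta_k$ is the gap of the $k$-th best arm. Their aim was to do as well as a forecaster who knows the reward distributions. They reached it for Bernoulli rewards and observed that it is out of reach in general. They also asked what the hardness becomes when variances are taken into account.

We take up these questions in the additive model, where all arms are observed through the same noise. This is the situation when one instrument, or one receiver, measures all the candidates. Its noise may be skewed, heavy-tailed or multimodal, and the forecaster seldom knows its law. We determine the hardness for every noise law, up to a factor $\log K$, and give a single algorithm which attains it. The variance turns out to say little: three noises of variance one can have hardness $K/\Delta^2$, $K/\Delta$ and $1/\Delta$.

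The theory has so far concentrated on known models or on empirical means. Karnin et al. (2013) proposed Sequential Halving, and Carpentier and Locatelli (2016) proved that the factor $\log K$ is necessary. Wang et al. (2023) sharpened the analysis of SR, and Komiyama et al. (2025) gave anytime algorithms with the optimal rate. Gabillon et al. (2011) use empirical variances. The closest work is that of Barrier et al. (2023), who bound the error of SR for general distributions through the Cramér transforms of the empirical means. That bound is quadratic in the gaps for the three noises above, and it vanishes when both tails are heavy. If the arms have unrelated heavy-tailed laws, exponential rates are impossible without prior information (Kagrecha et al., 2022).

In statistics, it is classical that a shift can be estimated efficiently under an unknown smooth noise (Stein, 1956; Beran, 1974). These results concern fluctuations of constant probability, whereas we must control events of probability $e^{-cn}$. Compton and Valiant (2025) nearly attain Hellinger rates for the center of an unknown mixture of symmetric log-concave laws. They also show that no uniform finite-sample result of this kind holds for all symmetric unimodal laws.

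We borrow several ideas. The elimination schedule is that of SR. Sliding one sample over another goes back to Hodges and Lehmann (1963), and minimum Hellinger distance to Beran (1977). Distances over intervals and penalties on their number are standard (Devroye and Lugosi, 2001; Barron et al., 1999). Our lower bounds lift one arm at a time, as do those of Carpentier and Locatelli (2016). The new elements are the rejection rule, the measure of hardness, and the deviation inequality which connects them (Lemma 3).

## 2 Problem setup

For a distribution $P$ on $\mathbb R$, let $P^s$ be the law of $X+s$ when $X\sim P$. Arm $i$ yields independent rewards with law $\nu_i=\nu^{\theta_i}$. The forecaster knows $n$ and $K\ge2$, but neither the noise $\nu$ nor the values $\theta=(\theta_1,\dots,\theta_K)$. The best arm is assumed to be unique. In the analysis we number the arms so that $\theta_1>\theta_2\ge\dots\ge\theta_K$, and we set $\Delta_k=\theta_1-\theta_k$.

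Let $T_i(n)$ be the number of pulls of arm $i$, let $J_n$ be the recommendation, and let $e_n(\theta)$ be the probability that $J_n$ is not the best arm. The error exponent is
$$\Gamma(\theta)=\liminf_{n\to\infty}-\tfrac1n\log e_n(\theta).$$

For distributions $P,Q$ with densities $p,q$ with respect to a common measure, and for $\alpha\in(0,1)$, put
$$d_\alpha(P,Q)=1-\int p^\alpha q^{1-\alpha},\qquad d_{\alpha,m}(P,Q)=\sup_{\Pi}\Big(1-\sum_{U\in\Pi}P(U)^\alpha Q(U)^{1-\alpha}\Big).$$
The supremum runs over the partitions $\Pi$ of $\mathbb R$ into at most $m$ intervals. Hölder's inequality gives $d_{\alpha,m}\le d_\alpha$. We write $h_m=(2d_{1/2,m})^{1/2}$. This is a supremum of Hellinger distances, so it satisfies the triangle inequality. All these quantities are unchanged when both arguments are shifted by the same amount.

For real $\ell\ge2$ and $\Delta>0$, define
$$D_\ell(\Delta)=\ell\inf_{s\ge\Delta}d_{1/\ell}(\nu^s,\nu),$$
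and define $D_{\ell,m}$ in the same way from $d_{1/\ell,m}$, with $D_{\ell,\infty}=D_\ell$. Our measures of hardness are
$$H_\nu=\max_{2\le k\le K}\frac{k}{D_k(\Delta_k)}\qquad\text{and}\qquad H_\nu(L,m)=\max_{2\le k\le K}\frac{k}{D_{\min(k,L),m}(\Delta_k)}.$$
The first one governs the error exponent. The second one, defined for $L\ge2$, governs the budget needed for an error of order $e^{-L}$. Both decrease when the gaps increase, and $H_\nu=H_\nu(K,\infty)$. The following facts are proved in Section 6.1.

**Lemma 1** *For every noise $\nu$ and every $\Delta>0$:*

*(i) $D_\ell(\Delta)>0$, and $D_{\ell,m}(\Delta)$ increases to $D_\ell(\Delta)$ as $m\to\infty$.*

*(ii) As $\ell\to\infty$, $D_\ell(\Delta)$ increases to $\mathcal K(\Delta)=\inf_{s\ge\Delta}\mathrm{KL}(\nu,\nu^s)\in(0,\infty]$.*

*(iii) Suppose that $\nu$ has finite Fisher information, that is, an absolutely continuous density $f$ with $I=\int f'^2/f<\infty$. Then, as $s\downarrow0$, we have $d_\alpha(\nu^s,\nu)\sim\alpha(1-\alpha)Is^2/2$ and $D_\ell(s)\sim(1-1/\ell)Is^2/2$.*

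Our benchmark is a forecaster who knows $\nu$ and must succeed on the set $\Theta(\theta)$ of all value vectors whose sorted gaps are at least $\Delta_2,\dots,\Delta_K$. The oracle of Audibert et al. (2010) knows more, namely $\theta$ up to a permutation, and it cannot be matched for every noise even when the noise is known. To see this, let $\nu$ be uniform on $\{1,\dots,M\}$. One pull is enough for that oracle on $\theta=(1/2,0)$, and also on $\theta=(1/2,1)$. Yet these two problems have different best arms, and telling them apart takes of order $M$ pulls.

**Outline.** Section 3 presents the algorithm and shows that its exponent is at least of order $1/(H_\nu\log K)$ for every noise. Section 4 shows that the benchmark cannot exceed $4/H_\nu$ as soon as $H_\nu\ge2$. Section 5 finds the exact minimax constants in two regimes with many arms, and shows that they are the same for known and unknown noise. Section 6 contains the deferred proofs.

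**Example.** Let all gaps equal $\Delta\le1/2$, and let $E$ be a standard exponential variable. The following three noises have variance one.

| Noise | $1-d_\alpha(\nu^s,\nu)$ | Order of $H_\nu$ |
|---|---|---|
| Standard Gaussian | $e^{-\alpha(1-\alpha)s^2/2}$ | $K/\Delta^2$ |
| $-E$ | $e^{-\alpha s}$ | $K/\Delta$ |
| $E$ | $e^{-(1-\alpha)s}$ | $1/\Delta$ |

In the last two cases, $m=2$ intervals already give the full divergence. By Cramér's theorem, SR with empirical means has an exponent of order $\Delta^2/(K\log K)$ in all three cases. On the last one, our algorithm gains a factor of order $K/\Delta$ without being told anything about the noise.

## 3 Sliding Successive Rejects

The algorithm is given in Figure 1. The statistic $V_{ij}$ is small when some nonnegative shift carries the sample of arm $i$ onto that of arm $j$. A large value is therefore evidence that $i$ is better than $j$. An arm has a high score when it has such evidence against $b_k$ opponents.

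> **Parameters:** integers $t_2\ge\dots\ge t_K\ge1$ with $t_2+\sum_{k=2}^Kt_k\le n$, and integers $1\le b_k\le k/2$.
>
> Let $A_K=\{1,\dots,K\}$ and $\lambda=20+\log n$. For $k=K,K-1,\dots,2$:
>
> (1) Pull each arm $i\in A_k$ until it has $t_k$ rewards. Let $\hat\nu_i$ be their empirical distribution.
>
> (2) With $\pi_m=3\sqrt{m\lambda/t_k}$, compute for distinct $i,j\in A_k$
> $$V_{ij}=\min_{s\ge0}\ \max_{m\ge1}\ \big\{h_m(\hat\nu_i^{\,s},\hat\nu_j)-2\pi_m\big\}.$$
>
> (3) Let $S_i$ be the $b_k$-th largest of the numbers $V_{ij}$, $j\in A_k\setminus\{i\}$. Obtain $A_{k-1}$ by removing one arm with the smallest score $S_i$.
>
> Recommend the element of $A_1$.

*Figure 1: Sliding SR.*

The quantity to be minimized depends on $s$ only through the ordering of the pooled sample. There are at most $2t_k^2+1$ such orderings, and for each of them the best partitions are found by dynamic programming. The algorithm thus runs in polynomial time. Like SR, it is unaffected by an increasing affine change of the rewards.

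The *default tuning* keeps the schedule of SR. With $\overline{\log}K=\frac12+\sum_{k=2}^K\frac1k$, it is
$$t_k=\Big\lceil\frac{n-K}{k\,\overline{\log}K}\Big\rceil,\qquad b_k=\lceil k/4\rceil .$$

**Theorem 2** *Let $C=5\cdot10^4$, and run Sliding SR with the default tuning. For every noise $\nu$, every $\theta$, every $L\ge2$ and every integer $m\ge1$, the condition*
$$n\ge C\,\overline{\log}K\cdot m\lambda\cdot L\,H_\nu(L,m)\tag{1}$$
*implies*
$$e_n(\theta)\le2K\exp\Big(-\frac{n}{C\,\overline{\log}K\;H_\nu(L,m)}\Big).$$
*In particular, $\Gamma(\theta)\ge1/(C\,\overline{\log}K\,H_\nu)>0$ for every noise and every $\theta$.*

The numbers $L$ and $m$ appear only in the analysis, and we have not tried to optimize $C$. The proof rests on the following inequality, established in Section 6.2.

**Lemma 3** *Let $\hat P$ be the empirical distribution of $t$ independent draws from a distribution $P$ on $\mathbb R$. Let $\alpha\in(0,1/2]$, $m\ge1$, $z\ge0$ and $\lambda\ge20+\log t$. With probability at least $1-e^{-tz/\alpha}$, all distributions $Q$ satisfy*
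$$d_{\alpha,m}(P,Q)\le(1+\alpha)z+18\,h_m^2(\hat P,Q)+\frac{4m\lambda}t.$$

The factor $1/\alpha$ in the probability is essential. The best arm can be lost in two ways. Its own sample may come to resemble the law of a worse arm, and Lemma 3 makes this very unlikely when $\alpha$ is small. Alternatively, $b_k$ samples may each be slightly distorted, and these independent events have a comparable total cost when $b_k$ is of order $1/\alpha$. The next result makes this precise.

**Proposition 4** *Consider the phase with $k$ arms, under any tuning. Write $t=t_k$, $b=b_k$ and $\kappa=k-2b+2$. Let $\ell\ge2$, $m\ge1$, $\eta\in(0,1)$ and $D=D_{\ell,m}(\Delta_\kappa)$. If $\eta tD\ge6000\,\ell m\lambda$, then the best arm is removed in this phase with probability at most*
$$\exp\Big(-\frac{1-\eta}{1+1/\ell}\,tD\Big)+\exp\Big(-\frac{b\,\eta}{1300\,\ell}\,tD\Big).\tag{2}$$

**Proof:** Draw all rewards in advance, so that the empirical distribution $\hat\nu_i$ of the first $t$ rewards is defined for all $K$ arms. Put $u^2=\eta D/(650\ell)$. The assumption gives $9m\lambda\le tu^2$, that is, $\pi_m\le u$.

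**First step: typical arms.** Call arm $i$ *typical* if $h_{m'}(\hat\nu_i,\nu_i)\le u+\pi_{m'}$ for all $m'\ge1$. Apply Lemma 3 with $\alpha=1/2$, $Q=\hat\nu_i$ and $3z=u^2+m'\lambda/t$. It gives $h_{m'}^2(\hat\nu_i,\nu_i)\le u^2+\pi_{m'}^2$, except with probability $e^{-2tu^2/3}e^{-2m'\lambda/3}$. Summing over $m'$, an arm is atypical with probability at most $e^{-2tu^2/3}$.

The arms are independent, and $K\le e^\lambda\le e^{tu^2/9}$. Hence the probability that at least $b$ arms are atypical is at most
$$\big(Ke^{-2tu^2/3}\big)^b\le e^{-btu^2/2},$$
which is the second term of (2).

Now apply Lemma 3 to arm 1, with $\alpha=1/\ell$ and $(1+\alpha)z=(1-\eta)D/\ell$. Outside an event whose probability is at most the first term of (2), every $Q$ satisfies
$$d_{1/\ell,m}(\nu_1,Q)\le(1-\eta)D/\ell+18\,h_m^2(\hat\nu_1,Q)+u^2.\tag{3}$$
From here on we assume that (3) holds, that fewer than $b$ arms are atypical, and that $1\in A_k$.

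**Second step: the best arm has a high score.** Let $j\ge\kappa$ be a typical arm of $A_k$, and suppose that $V_{1j}\le2u$. Then some $s\ge0$ satisfies $h_m(\hat\nu_1^{\,s},\hat\nu_j)\le2u+2\pi_m$. With $Q=\nu_j^{-s}$, the triangle inequality gives
$$h_m(\hat\nu_1,Q)\le3u+3\pi_m\le6u.$$
The law $\nu_1$ is the shift of $Q$ by $\Delta_j+s\ge\Delta_\kappa$, so the left side of (3) is at least $D/\ell$. We obtain $\eta D/\ell\le649u^2$, which contradicts the choice of $u$. Thus $V_{1j}>2u$.

The number of such arms $j$ is at least $(k-1)-(\kappa-2)-(b-1)=b$. Therefore $S_1>2u$.

**Third step: another arm has a low score.** Let $i$ be the typical arm of $A_k$ with the largest index. By the second step, $i\neq1$. For any other typical $j\in A_k$, the shift $s=\theta_j-\theta_i$ is nonnegative and carries $\nu_i$ onto $\nu_j$. Hence $h_{m'}(\hat\nu_i^{\,s},\hat\nu_j)\le2u+2\pi_{m'}$ for all $m'$, and so $V_{ij}\le2u$. At most $b-1$ arms are atypical, which gives $S_i\le2u<S_1$. Arm 1 is not removed. ■

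**Proof of Theorem 2:** Write $H=H_\nu(L,m)$. Since $D_{\ell,m}\le\ell$, we have $LH\ge K$, and (1) implies $n\ge2K$. In the phase with $k$ arms we have $\kappa\ge k/2$. Apply Proposition 4 with $\ell=\min(\kappa,L)$ and $\eta=1/2$. Then $D\ge\kappa/H$, and
$$t_kD\ge\frac n{2k\,\overline{\log}K}\cdot\frac k{2H}=\frac n{4\,\overline{\log}K\,H}.$$
By (1), the assumption of the proposition holds. Since $b_k\ge\ell/4$, each term of (2) is at most $\exp(-t_kD/10400)$. A union bound over the phases gives the first claim. For the second, take $L=K$, let $n\to\infty$, and then let $m\to\infty$ using Lemma 1(i). ■

## 4 Lower bound

Since the hardness decreases with the gaps, the bound of Theorem 2 holds uniformly on $\Theta(\theta)$. We now show that knowing the noise cannot improve it by much.

**Theorem 5 (Lower Bound)** *Let $\nu$ be any noise and let $\theta$ satisfy $H_\nu\ge2$. Consider any forecaster, which may know $\nu$ and $\Theta(\theta)$.*

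*(a) For every $n$,*
$$\sup_{\theta'\in\Theta(\theta)}e_n(\theta')\ge\tfrac14\exp(-4n/H_\nu).$$

*(b) If $L\ge2$ and $n<L\,H_\nu(L,\infty)/40$, then this supremum is at least $e^{-4L}$.*

Part (a) matches the exponent of Theorem 2 up to a universal multiple of $\log K$. Part (b) shows that condition (1) is necessary for an error of $e^{-4L}$, apart from the factor $C\,\overline{\log}K\cdot m\lambda$ and the restriction to $m$ intervals. In the excluded case $H_\nu<2$, Sliding SR already has an exponent of order at least $1/\log K$.

The change of measure is stated separately, since Section 5 uses it again.

**Lemma 6** *Let $\theta^0\in\mathbb R^K$, and let $p$ be a probability vector with $p_{\max}=\max_ip_i<1$. For each $i$ with $p_i>0$, obtain $\theta^i$ by adding $s_i>0$ to coordinate $i$ of $\theta^0$, and assume that $i$ is the unique best arm of $\theta^i$. Put*
$$\gamma=\max_{i:\,p_i>0}-\log\big(1-d_{p_i}(\nu^{s_i},\nu)\big).$$
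*Then every forecaster satisfies*
$$\max_{i:\,p_i>0}e_n(\theta^i)\ge\exp\Big(-\frac{n\gamma+\log2}{1-p_{\max}}\Big).$$

**Proof:** We may assume $\gamma<\infty$. Let $Q_i$ be the law of arm $i$ under $\theta^0$. If $p_i=0$, set $R_i=Q_i$. Otherwise let $P_i=Q_i^{s_i}$, and let $R_i$ be proportional to $(dP_i)^{p_i}(dQ_i)^{1-p_i}$. Then
$$p_i\mathrm{KL}(R_i,P_i)+(1-p_i)\mathrm{KL}(R_i,Q_i)=-\log\big(1-d_{p_i}(P_i,Q_i)\big)\le\gamma.\tag{4}$$

Draw an index $Y$ from $p$, and compare two joint laws of $Y$ and the game. Under the first, the rewards come from $R_1,\dots,R_K$, independently of $Y$. Under the second, they come from $\theta^Y$. By the chain rule and (4), the Kullback–Leibler divergence of the first law from the second is at most $n\gamma$.

The event $\{J_n\neq Y\}$ has probability at least $1-p_{\max}$ under the first law. Under the second it has probability $\bar e=\sum_ip_ie_n(\theta^i)$. Data processing gives $(1-p_{\max})\log(1/\bar e)-\log2\le n\gamma$. ■

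**Proof of Theorem 5:** Fix $k\ge2$ and $s\ge\Delta_k$. Let $\theta^0$ give the value $0$ to the first $k$ arms and $-\Delta_K$ to the others. For $i\le k$, let $\theta^i$ lift arm $i$ by $s$. Each $\theta^i$ belongs to $\Theta(\theta)$.

**First step: part (a).** Lemma 6 with $p_1=\dots=p_k=1/k$ gives an error of at least $\frac14(1-d_{1/k}(\nu^s,\nu))^{2n}$. Optimizing over $k$ and $s$ gives $\frac14(1-1/H_\nu)^{2n}$. We conclude with $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

**Second step: part (b).** Let $k$ attain the maximum in $H_\nu(L,\infty)$. If $k\le L$, then $H_\nu(L,\infty)\le H_\nu$, and part (a) gives an error of at least $\frac14e^{-L/10}\ge e^{-4L}$.

If $k>L$, the assumption on $n$ lets us choose $s$ so that $d=d_{1/L}(\nu^s,\nu)$ and $\tau=\lfloor4n/k\rfloor$ satisfy $\tau d\le1/10$. At most $k/4$ arms are pulled more than $\tau$ times, and only one arm is recommended. By averaging, there is an $i\le k$ for which the event
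$$\mathcal E=\{J_n\ne i,\ T_i(n)\le\tau\}$$
has probability at least $1/4$ under $\theta^0$.

This event depends on arm $i$ only through its first $\tau$ rewards. Hölder's inequality, applied on $\mathcal E$ and on its complement, gives
$$\tfrac9{10}\le(1-d)^\tau\le\mathbb P_{\theta^i}(\mathcal E)^{1/L}+(3/4)^{1-1/L}\le e_n(\theta^i)^{1/L}+\tfrac{\sqrt3}2.$$
Since $\frac9{10}-\frac{\sqrt3}2>e^{-4}$, the claim follows. ■

Some dependence on the complexity of the noise, such as the number $m$ in (1), is unavoidable. Take two arms with gap one, and let $\nu$ be uniform on $M$ points drawn independently and uniformly from $[0,T]$. Almost surely all differences between distinct points are distinct. Thus $H_\nu\le M/(M-1)$, and a forecaster who knows $\nu$ recovers $\theta$ from two distinct rewards per arm.

However, averaged over the choice of $\nu$, the law of $2n$ noise values is within total variation $2n^2/M$ of that of independent uniform variables. With uniform noise, the reward tables for $\theta=(1,0)$ and $\theta=(0,1)$ are within total variation $2n/T$. For any fixed $n$, the worst-case error of a forecaster who does not know $\nu$ is therefore at least $1/2-o(1)$ as $M,T\to\infty$.

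## 5 Exact constants for many arms

When $b_k$ is large but small compared to $k$, the first term of (2) dominates, and its constant is close to one. This removes the numerical loss of Theorem 2. Recall that $H_2(\theta)=\max_{k\ge2}k/\Delta_k^2$.

**Theorem 7** *There are two tunings of Sliding SR, depending only on $K$ and $n$, with the following properties.*

*(a) For every noise with finite Fisher information $I$, the first tuning satisfies*
$$\liminf_{h\to\infty}\ h\inf_{H_2(\theta)\le h}\Gamma(\theta)\ge(1-\varepsilon_K)\frac I{2\log K},$$
*where $\varepsilon_K\to0$ as $K\to\infty$, and $\varepsilon_K$ does not depend on the noise. Any forecaster, even one who knows $\nu$ and $h$, satisfies*
$$\limsup_{h\to\infty}\ h\inf_{H_2(\theta)\le h}\Gamma(\theta)\le\frac I{2\sum_{j=3}^{K+1}1/j}.$$

*(b) For every noise and every $\Delta>0$, the second tuning satisfies*
$$\lim_{K\to\infty}K\inf_{\theta:\,\Delta_2\ge\Delta}\Gamma(\theta)=\mathcal K(\Delta).$$
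*Any forecaster, even one who knows $\nu$ and $\Delta$, satisfies $\inf_{\theta:\,\Delta_2\ge\Delta}\Gamma(\theta)\le\mathcal K(\Delta)/(K-1)$.*

In both regim,es the two bounds agree to first order as $K\to\infty$, so knowledge of the noise brings no gain at that order. Part (a) says that every noise with finite Fisher information is asymptotically as hard as a known Gaussian noise of variance $1/I$. For the standard Cauchy law, this variance is $2$.

The upper bound in (a) holds for every $K\ge2$. By Lemma 1(iii), $H_2(\theta)\le h$ implies $H_\nu\le(4+o(1))h/I$ as $h\to\infty$. Theorem 2 then shows that, for these noises and large $h$, the default tuning is minimax optimal up to a universal constant. In particular, the factor $\log K$ in Theorem 2 cannot be removed.

**Proof: First step: the tunings.** Let $L=\max(4,\lceil(\log K)^{1/6}\rceil)$ and $b_k=\lceil k/L\rceil$. Then
$$\kappa_k:=k-2b_k+2\ge(1-2/L)k.$$
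Put $a_k=1300L^2$ for $k<1300L^3$, and $a_k=1$ otherwise. In both cases $a_kb_k\ge1300L^2$. Given positive nonincreasing weights $v_2,\dots,v_K$ with sum one, set
$$Z=a_2v_2+\sum_{k=2}^Ka_kv_k\le1+1300^2L^5v_2,\qquad t_k=\lfloor na_kv_k/Z\rfloor.$$
This is a valid tuning for large $n$. Apply Proposition 4 with $\ell=L$ and $\eta=1/L$. Letting $n\to\infty$ and then $m\to\infty$, we get
$$\Gamma(\theta)\ge\frac{1-2/L}Z\ \min_{2\le k\le K}v_k\,D_L(\Delta_{\kappa_k}).\tag{5}$$
The first tuning takes $v_k$ proportional to $1/k$, and the second takes $v_k=1/(K-1)$. For both, $Z\to1$ as $K\to\infty$.

**Second step: part (a).** The first tuning has $v_k\ge1/(k\log K)$. If $H_2(\theta)\le h$, then $\Delta_{\kappa_k}\ge\sqrt{\kappa_k/h}$. By (5) and Lemma 1(iii), the lower limit in (a) is at least
$$\frac{(1-2/L)^2(1-1/L)}Z\cdot\frac I{2\log K}.$$

For the converse, let $\Sigma=\sum_{j=2}^{K+1}1/j$, and apply Lemma 6 with
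$$s_i=\sqrt{(i+1)/h},\qquad\theta^0_i=-s_i,\qquad p_i=\frac1{(i+1)\Sigma}.$$
In $\theta^i$ the best value is $0$, and the arm of rank $j\ge2$ has index at least $j-1$. Hence $H_2(\theta^i)\le h$. Lemma 1(iii) gives $\gamma\le(1+o(1))I/(2h\Sigma)$ as $h\to\infty$, and $p_{\max}=1/(2\Sigma)$. One of the finitely many $\theta^i$ satisfies the bound of Lemma 6 for infinitely many $n$. Its exponent is at most $(1+o(1))I/(2h(\Sigma-\frac12))$, as required.

**Third step: part (b).** By (5), the second tuning has an exponent of at least $(1-2/L)D_L(\Delta)/(Z(K-1))$ whenever $\Delta_2\ge\Delta$. Moreover $D_L(\Delta)\to\mathcal K(\Delta)$ by Lemma 1(ii).

For the converse, apply Lemma 6 with $\theta^0=0$, $p_i=1/K$ and $s_i=s\ge\Delta$. Jensen's inequality gives $\gamma\le\mathrm{KL}(\nu,\nu^s)/K$. Some $\theta^i$ therefore has exponent at most $\mathrm{KL}(\nu,\nu^s)/(K-1)$. Taking the infimum over $s$ finishes the proof. ■

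## 6 Proofs

For $p,q\ge0$, write $F_\alpha(p,q)=\alpha p+(1-\alpha)q-p^\alpha q^{1-\alpha}$, so that $d_\alpha(P,Q)=\int F_\alpha(p,q)$.

### 6.1 Proof of Lemma 1

Put $\varphi_\alpha(s)=d_\alpha(\nu^s,\nu)$ and $\varphi_\alpha(\infty)=1$. We claim that, for every $s_0\in[\Delta,\infty]$ and $\varepsilon>0$, there is an $m$ such that
$$d_{\alpha,m}(\nu^s,\nu)\ge\varphi_\alpha(s_0)-\varepsilon\quad\text{for all real $s$ in a neighborhood of }s_0.\tag{6}$$
For $s_0=\infty$, cut the line at $s/2$. For finite $s_0$, take nested finite partitions into intervals whose endpoints become dense and avoid the atoms of $\nu$ and $\nu^{s_0}$. By martingale convergence of the densities with respect to $\nu+\nu^{s_0}$, the divergences on these partitions tend to $\varphi_\alpha(s_0)$. Each of them is continuous in $s$ at $s_0$, which proves (6).

**Part (i).** By (6), $\varphi_\alpha$ is lower semicontinuous on the compact set $[\Delta,\infty]$. It is positive there, because no distribution equals a nonzero shift of itself. Its minimum is therefore positive. Covering $[\Delta,\infty]$ by finitely many of the neighborhoods in (6) gives the convergence in $m$.

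**Part (ii).** As $\alpha\downarrow0$, the quantity $(1-x^\alpha)/\alpha$ increases to $-\log x$. By monotone convergence, $\varphi_\alpha(s)/\alpha$ increases to $\mathrm{KL}(\nu,\nu^s)$ for finite $s$, and it increases to $\infty$ at $s=\infty$. For an increasing family of lower semicontinuous functions on a compact set, the minima converge to the minimum of the limit.

**Part (iii).** We can write $F_\alpha(p,q)=\psi(p/q)(\sqrt p-\sqrt q)^2$, where $\psi$ is bounded on $[0,\infty]$ and continuous at $1$, with $\psi(1)=2\alpha(1-\alpha)$. Finite Fisher information implies that $s^{-2}(\sqrt{f(\cdot-s)}-\sqrt f)^2$ converges in $L^1$ to $\mathbb 1_{f>0}\,f'^2/(4f)$. Also $f(x-s)/f(x)\to1$ wherever $f(x)>0$. Hence $\varphi_\alpha(s)/s^2\to\alpha(1-\alpha)I/2$. By (i), $\varphi_\alpha$ is bounded away from zero outside any neighborhood of $0$, and the expansion of $D_\ell$ follows. ■

### 6.2 Proof of Lemma 3

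For $r,p\ge0$, let $\mathrm{kl}(r,p)=r\log(r/p)-r+p$. We use the elementary inequalities
$$(\sqrt r-\sqrt p)^2\le\mathrm{kl}(r,p)\le\frac{(r-p)^2}p,\qquad yr\le\mathrm{kl}(r,p)+(e^y-1)p\quad(y\in\mathbb R).\tag{7}$$

**First step: a pointwise inequality.** For all $p,q,r\ge0$ and $\alpha\le1/2$,
$$F_\alpha(p,q)\le\alpha(1+\alpha)\,\mathrm{kl}(r,p)+9(\sqrt r-\sqrt q)^2.\tag{8}$$
To prove it, let $w=(\sqrt r-\sqrt q)^2$, and assume that $\mathrm{kl}(r,p)$ is finite. If $r\le4q$, then $\mathrm{kl}(r,q)\le9w$ by (7). In this case (8) follows from
$$\alpha\,\mathrm{kl}(r,p)+(1-\alpha)\,\mathrm{kl}(r,q)-F_\alpha(p,q)=\mathrm{kl}(r,p^\alpha q^{1-\alpha})\ge0.$$
If $r>4q$, then $q\le w$ and $r\le4w$. Moreover $p\le(1+\alpha)(\sqrt p-\sqrt r)^2+(1+1/\alpha)r$. Thus
$$F_\alpha(p,q)\le\alpha p+q\le\alpha(1+\alpha)\,\mathrm{kl}(r,p)+7w.$$

**Second step: a finite grid.** Let $N=\lceil te^{18/\alpha}\rceil$. Cut the line at the quantiles of $P$ of orders $j/N$, $1\le j<N$, making each quantile a cell by itself. This gives at most $2N-1$ cells, and every cell other than these single points has mass at most $1/N$.

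Call a partition into at most $2m-1$ intervals a *grid partition* if its members are unions of cells. There are at most $(2N)^{2m}$ of them. For a grid partition $\Pi'$, put
$$\mathrm{KL}_{\Pi'}=\sum_{U\in\Pi'}\mathrm{kl}(\hat P(U),P(U)).$$
The method of types (Cover and Thomas, 2006, Theorem 11.2.1) gives $\mathbb P(\mathrm{KL}_{\Pi'}>x)\le(t+1)^{2m}e^{-tx}$. We also have
$$\log\big(2N(t+1)\big)\le\log\big(8t^2e^{18/\alpha}\big)\le\lambda/\alpha .$$
By a union bound, with probability at least $1-e^{-tz/\alpha}$, all grid partitions satisfy
$$\alpha\,\mathrm{KL}_{\Pi'}\le z+2m\lambda/t.\tag{9}$$

**Third step: arbitrary partitions.** Assume (9). Fix $Q$ and a partition $\Pi$ into at most $m$ intervals. At most $m-1$ cells meet more than one member of $\Pi$. Let $B$ be their union. None of them is a single point, so $P(B)\le m/N$. These cells, together with the nonempty sets $U\setminus B$ for $U\in\Pi$, form a grid partition $\Pi'$. Write $\mathrm{KL}_{\Pi'}=\mathrm{KL}_{\rm in}+\mathrm{KL}_{\rm out}$, separating the terms inside and outside $B$.

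For $U\in\Pi$, apply (8) with $p=P(U)$, $q=Q(U)$ and $r=\hat P(U\setminus B)$. We have
$$\mathrm{kl}(r,p)\le\mathrm{kl}\big(r,P(U\setminus B)\big)+P(U\cap B)$$
and
$$(\sqrt r-\sqrt q)^2\le2\Big(\sqrt{\hat P(U)}-\sqrt q\Big)^2+2\hat P(U\cap B).$$
Summing over $U$ gives
$$\sum_{U\in\Pi}F_\alpha(P(U),Q(U))\le\alpha(1+\alpha)\big(\mathrm{KL}_{\rm out}+P(B)\big)+18\,h_m^2(\hat P,Q)+18\hat P(B).$$
The last inequality of (7), used with $y=18/\alpha$ on each cell of $B$, gives
$$18\hat P(B)\le\alpha\,\mathrm{KL}_{\rm in}+\alpha(e^{18/\alpha}-1)P(B).$$
Consequently,
$$\sum_{U\in\Pi}F_\alpha(P(U),Q(U))\le\alpha(1+\alpha)\mathrm{KL}_{\Pi'}+18\,h_m^2(\hat P,Q)+e^{18/\alpha}P(B).$$
By (9), the first term is at most $(1+\alpha)z+3m\lambda/t$. The last term is at most $m/t$. Taking the supremum over $\Pi$ proves the lemma. ■

## 7 Conclusion

With a common additive noise, a forecaster with a fixed budget loses little by not knowing the noise distribution. For every noise, the loss in the guaranteed exponent is at most of order $\log K$ once $H_\nu\ge2$. For small gaps and finite Fisher information it is a universal constant, and in the two regimes of Theorem 7 it vanishes to first order.

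Three questions remain open.

(i) We have shown that the factor $\log K$ is necessary only under finite Fisher information. For which irregular noises can it be removed, and can this be done without knowing the noise?

(ii) The constants in the finite-budget bound are large. Can smaller penalties $\pi_m$ make Sliding SR competitive at moderate budgets?

(iii) Our analysis relies on the noise being shared. What is the hardness when each arm also has its own unknown scale?
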